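\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}
\def\A{\mathcal{A}}

\title{Sharp Iteration Counts for the Diagonally Scaled Laplacian Preconditioner with Rough Coefficients on Equilateral Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the conjugate gradient method, preconditioned by the diagonally scaled Laplacian, for linear Finite Element approximations of a diffusion equation on a regular hexagon divided into equilateral triangles of side $h=2^{-m}$. The method is known to be optimal for uniformly positive $C^2$ coefficients. We determine its worst-case behavior for rougher ones. In exact arithmetic, a fixed reduction of the energy error takes $O(h^{-4(1-\alpha)/3})$ iterations for a H\"older coefficient of exponent $\alpha\in(0,1]$, and $O(h^{-2/3})$ iterations for a piecewise Lipschitz coefficient with straight interfaces. Both orders are attained, on all sufficiently fine meshes and for the worst right-hand side, by fixed coefficients with contrast arbitrarily close to one. Thus optimality extends to the Lipschitz class and to no larger H\"older class, and for $\alpha<1/4$ the preconditioner can be asymptotically worse than none. For small fixed tolerances, the lower bounds also hold for the Euclidean residual and, with high probability, for random source terms.
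\end{abstract}

\section{Introduction}
We consider the linear systems produced by Finite Element (FE) approximations of
\begin{equation}\label{eq:pde}
\left\{\begin{array}{l}
-\mathrm{div}(a\nabla u)=f\quad\mbox{in }\Omega,\\
u_{|\partial\Omega}=0,
\end{array}\right.
\end{equation}
where $\Omega$ is a regular hexagon meshed by equilateral triangles. Russo, Serra Capizzano and Tablino Possio \cite{RST} precondition these systems with the discrete Laplacian, scaled on both sides so that its diagonal matches that of the stiffness matrix. For positive $a\in C^2(\overline\Omega)$ they prove spectral equivalence and strong clustering at $1$, and hence optimality of the Preconditioned Conjugate Gradient (PCG) method. They also treat a convective term. Their iteration counts stay constant for test coefficients of class $C^1$ and $C^0$, and they propose extending the analysis to weak regularity.

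We determine how far that extension can go in the H\"older scale, and what happens beyond the threshold. Set $M=h^{\alpha-1}$ if $a\in C^{0,\alpha}$, and $M=h^{-1/2}$ if $a$ is piecewise Lipschitz with straight interfaces. We prove that the condition number is $O(M^4)$ and that $O(M^2)$ eigenvalues lie outside $[1/2,2]$. In exact arithmetic, PCG reduces the energy error by a fixed factor in $O(M^{4/3})$ steps. The case $\alpha=1$ covers the diffusion tests of \cite{RST} on this mesh, since all their coefficients are Lipschitz.

The main result, Theorem \ref{thm:main}, is that all three orders are attained. For the piecewise Lipschitz class, any jump along a long diagonal of the hexagon will do. For $0<\alpha<1$ we use a Weierstrass coefficient multiplied by a random Lipschitz factor. Neither coefficient depends on $h$, and both can be taken uniformly as close to $1$ as desired.

A large condition number or many outliers do not by themselves force slow convergence. Here each would suggest $M^2$ iterations, which is the wrong order. The lower bound requires finding enough distinct eigenvalues at all the relevant scales, and most of the paper is spent on this.

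Section \ref{sec:fe} describes the matrices and the earlier work. Section \ref{sec:spec} contains the spectral analysis, and Section \ref{sec:it} turns it into iteration counts. Section \ref{sec:end} lists what remains open.

\section{Finite Element setting and the preconditioner}\label{sec:fe}
Let $\Omega$ be the regular hexagon with lower side $[-\frac12,\frac12]\times\{0\}$. Put $t=2y/\sqrt3$, so that $0<t<2$ in $\Omega$. For $h=2^{-m}$, $m\ge1$, let $\mathcal T_h$ be the tiling of the plane by equilateral triangles of side $h$ that subdivides $\Omega$. Row $j$ consists of the nodes with $t=jh$. There are $n\asymp h^{-2}$ internal nodes. Vectors on them are extended by zero to all nodes, $v_h$ denotes the piecewise linear interpolant of $v$, and $\|\cdot\|$ is the Euclidean norm.

The coefficient is defined on the plane and lies between two positive constants. We consider two classes:
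\begin{itemize}
\item[(H)] $a\in C^{0,\alpha}$ with $0<\alpha\le1$; then $M=h^{\alpha-1}$.
\item[(J)] $a$ is Lipschitz on each of the regions cut out by finitely many lines; then $M=h^{-1/2}$.
\end{itemize}
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $a$ but not on $h$.

Let $a_K$ be the mean of $a$ on the triangle $K$. Everything below also holds for barycentric quadrature, where $a_K$ is the value at the barycenter. For an edge $e$, let $a_e$ be the mean of the two adjacent values $a_K$. Linear elements give the system $A_n(a)\mathbf u=\mathbf b$, where $\mathbf b^Tv=\int_\Omega fv_h$ and
\[
v^TA_n(a)v=\frac1{\sqrt3}\sum_{e=pq}a_e(v_p-v_q)^2 .
\]
The preconditioner of \cite{RST} is
\[
P_n(a)=D_n^{1/2}A_n(1)D_n^{1/2},\qquad D_n=\mathrm{diag}(A_n(a))\,\mathrm{diag}(A_n(1))^{-1}.
\]
We write $A=A_n(a)$ and $P=P_n(a)$.

This kind of scaling goes back to Concus and Golub \cite{CG}. Its clustering properties were developed in \cite{S,ST,RT,RST}, where the spectral equivalence theorems for FE matrices assume $a\in C^2$. The closest negative result is due to Greenbaum \cite{G92}, who found a condition number of order $h^{-2}$ for piecewise constant discontinuous coefficients. That order is therefore not new in case (J). Ladeck\'y et al.\ \cite{L} observe numerically that the corresponding Green--Jacobi preconditioner for elasticity is slow for sharp interfaces, and they announce an analysis of discontinuous data. We know of no earlier lower bound on the number of iterations in either class, or of a counterexample in $C^{0,\alpha}$ for $\alpha$ near $1$.

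For every node $p$ and every edge $e\ni p$, define
\[
w_p^2=\frac16\sum_{K\ni p}a_K,\qquad g_p=\log w_p,\qquad r_{e,p}=\frac{\sqrt{a_e}}{w_p}.
\]
Then $D_n=\mathrm{diag}(w_p^2)$. After the substitution $v=wu$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $P^{-1}A$ are those of the form $\A$ relative to the form $E$ on $\mathbb C^n$, where
\[
\A(v)=\sum_{e=pq}|r_{e,p}v_p-r_{e,q}v_q|^2,\qquad E(v)=\sum_{e=pq}|v_p-v_q|^2 .
\]
We write $\A(v,z)$ and $E(v,z)$ for the associated sesquilinear forms. For finitely supported $v$ we have
\begin{align}
|\A(v)^{1/2}-E(v)^{1/2}|&\le(2Z(v))^{1/2},& Z(v)&=\sum_p\sum_{e\ni p}(r_{e,p}-1)^2|v_p|^2,\label{eq:Z}\\
\sum_p\rho_p|v_p|^2&\le C(E(v)+\A(v)),& \rho_p&=\frac12\sum_{q\sim p}(g_q-g_p)^2.\label{eq:rho}
\end{align}
The first is the triangle inequality. The second follows from
\[
(w_q/w_p-1)v_p=(v_q-v_p)-w_q(v_q/w_q-v_p/w_p).
\]

We also need the eigenvalues $\mu_1\le\dots\le\mu_n\le12$ of $E$ relative to $\|\cdot\|^2$. Let $\nu_j$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$, and $\nu_{j,h}$ their FE approximations. Since $\Omega$ is convex, the exact and discrete solution operators differ by $O(h^2)$ in norm on $L^2(\Omega)$. Hence $|\nu_j^{-1}-\nu_{j,h}^{-1}|\le Ch^2$. The identity $\int v_h^2=\frac{\sqrt3}2h^2(\|v\|^2-E(v)/12)$ gives $\nu_{j,h}^{-1}=\frac32h^2(\mu_j^{-1}-\frac1{12})$, and so $\mu_j^{-1}=2/(3h^2\nu_j)+O(1)$. Courant's estimate \cite[Ch.~VI]{CH} states that $\#\{\nu_j\le\nu\}=|\Omega|\nu/(4\pi)+O(\sqrt\nu\log\nu)$. It follows that
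\begin{equation}\label{eq:mu}
\mu_j\asymp jh^2,\qquad \#\{\mu_j\le\mu\}=c_\Omega\,\mu h^{-2}\Big(1+O\big((\mu/h^2)^{-1/3}+\mu\big)\Big),
\end{equation}
with $c_\Omega>0$. The second formula holds when $\mu/h^2$ is large and $\mu$ is small.

\section{Spectral analysis in the case of rough coefficients}\label{sec:spec}

\subsection{Upper bounds}
The first result holds for every coefficient in the two classes.

\begin{theorem}\label{thm:eig}
Under {\rm(H)} or {\rm(J)}, for $1\le j\le n$,
\[
\lambda_j^{1/2}\le1+CM/\sqrt j,\qquad \lambda_{n+1-j}^{-1/2}\le1+CM/\sqrt j .
\]
In particular $\lambda_1/\lambda_n\le CM^4$, and for $0<\varepsilon<1$ at most $CM^2\varepsilon^{-2}$ eigenvalues lie outside $(1-\varepsilon,1+\varepsilon)$.
\end{theorem}

\begin{proof}
It suffices to find a subspace $S_j$ of codimension less than $j$ on which $Z\le CM^2E/j$. The first bound then follows from (\ref{eq:Z}) and the min-max principle. The second follows in the same way, because for $v=wu$ with $u\in S_j$ we have $Z(v)\le CZ(u)\le CM^2\A(v)/j$.

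Under (H), $Z(v)\le Ch^{2\alpha}\|v\|^2$, and (\ref{eq:mu}) provides $S_j$.

Under (J), $Z(v)$ is bounded by a constant times the sum of $h^2\|v\|^2$ and finitely many terms $\sum_{p\in\Gamma}|v_p|^2$. Here $\Gamma$ is the set of nodes within distance $h$ of one of the lines. We may treat the terms separately and intersect the subspaces. The first term is covered by (\ref{eq:mu}).

Let $\Sigma$ be the $2h$-neighborhood of a line. For $h\le\ell\le1$, cover $\Sigma\cap\Omega$ by $O(1/\ell)$ disjoint squares of side $4\ell$ aligned with the line. If $v_h$ has zero mean on each square, the trace and Poincar\'e inequalities give
\[
\sum_{p\in\Gamma}|v_p|^2\le Ch^{-2}\int_\Sigma|v_h|^2\le C(\ell/h)E(v).
\]
For $\ell=1$ this holds without constraints, by the boundary condition. At the other extreme, $O(1/h)$ constraints make the left side vanish. Taking $\ell\asymp1/j$ in between covers every $j$.
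\end{proof}

\subsection{Two extremal coefficients}
Fix $\eta>0$. In class (J) we take
\[
a^J=1\quad\mbox{for }t<1,\qquad a^J=1+\eta\quad\mbox{for }t\ge1 .
\]
In class (H), with $0<\alpha<1$, we take
\begin{align*}
a^0&=\exp\Big(2\eta\sum_{k\ge0}2^{-\alpha k}\cos(2^k\pi t)\Big),\\
a^\omega&=a^0\cdot\Big(1+\eta\sum_{k\ge1}4^{-k}\sum_{K\in\mathcal T_{2^{-k}}}\omega_K\psi_K\Big).
\end{align*}
Here $\psi_K$ is the cubic bubble on $K$ with maximum $1$, extended by zero. The $\omega_K$ are independent and uniform on $[0,1]$. The Weierstrass series belongs to $C^{0,\alpha}$, and the second factor is Lipschitz uniformly in $\omega$. Both $a^J$ and $a^\omega$ tend uniformly to $1$ as $\eta\to0$.

In statements about these coefficients $h$ is sufficiently small, and constants do not depend on $\omega$. The randomness of $\omega$ is used only in Lemma \ref{lem:sep}, to exclude large multiplicities.

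\begin{lemma}\label{lem:avg}
Let $a=a^\omega$, and let $R$ be a power of $2$ with $2\le R\le1/h$. There is $\bar\rho\asymp h^{2\alpha}$ such that, for all finitely supported $v$,
\[
\Big|\sum_p\rho_p|v_p|^2-\bar\rho\|v\|^2\Big|\le Ch^{2\alpha}\Big[(R^{\alpha-1}+h^\alpha)\|v\|^2+R\|v\|E(v)^{1/2}\Big].
\]
The constants are independent of $R$. Moreover,
\begin{equation}\label{eq:coer}
h^{2\alpha}\|v\|^2\le C(E(v)+\A(v)).
\end{equation}
\end{lemma}

\begin{proof}
The number $w_p^2$ is a centrally symmetric average of $a$ around $p$. At a node of row $j$, the same average of $\cos(\theta t/h)$ is $S(\theta)\cos(\theta j)$ with $|S|\le1$. Direct computation gives $S(\pi)=4/(3\pi^2)$ for exact integration and $S(\pi)=1/6$ for barycentric quadrature. Interchanging the logarithm and the average costs $O(h^{2\alpha})$. So, for $a=a^0$,
\[
g_p=\eta\sum_{k\ge0}2^{-\alpha k}S(2^{k-m}\pi)\cos(2^{k-m}\pi j)+O(h^{2\alpha}).
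\]
The Lipschitz factor in $a^\omega$ changes each increment $g_q-g_p$ by $O(h)$.

The terms with $k>m$ do not depend on $j$. The term $k=m-i$ has period $2^{i+1}$ in $j$, and its increments are $O(h^\alpha2^{-(1-\alpha)i})$. Let $d_j$ be the increment from row $j$ to row $j+1$ of the sum of the terms with $0\le i<\log_2R$. Then $d_j$ is $R$-periodic and $|d_j|\le Ch^\alpha$. Different frequencies are orthogonal over a period, so the mean of $d_j^2$ is at least $(2\eta S(\pi)h^\alpha)^2$. A node has two neighbors in each adjacent row, and therefore
\[
\rho_p=d_{j-1}^2+d_j^2+O\big(h^{2\alpha}(R^{\alpha-1}+h^\alpha)\big).
\]

Let $\bar\rho$ be the mean of $d_{j-1}^2+d_j^2$. The partial sums of $d_{j-1}^2+d_j^2-\bar\rho$ are $O(Rh^{2\alpha})$. Sum by parts along the mesh lines of slope $\sqrt3$, on whose edges $\sum\big||v_p|^2-|v_q|^2\big|\le2\|v\|E(v)^{1/2}$. This proves the first claim. Taking for $R$ a large constant and using (\ref{eq:rho}) gives (\ref{eq:coer}).
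\end{proof}

\subsection{Layered coefficients}
Suppose that $a$ depends only on $t$. For $1\le\xi\le\pi/h$, a \emph{wave} of frequency $\xi$ is a function equal to $V_p=e^{\mathrm i\xi x_p}\varphi_j$ on row $j$, where $\varphi_j=0$ unless $0<jh<2$. Let $\|V\|_*^2$, $E_*(V)$ and $\A_*(V)$ be the usual sums taken per unit length in $x$. Inequality (\ref{eq:rho}), and (\ref{eq:coer}) when $a=a^0$, hold for these sums too. To see this, truncate $V$ to a long interval in $x$ and let its length tend to infinity.

Let $\Lambda_-(\xi)$ and $\Lambda_+(\xi)$ be the minimum and maximum of $\A_*/E_*$ over nonzero waves. They are continuous in $\xi$. The horizontal edges give
\begin{equation}\label{eq:hor}
c\,\xi^2h^2\|V\|_*^2\le B_*(V)\le C\|V\|_*^2,\qquad B\in\{E,\A\}.
\end{equation}
Thus $c_0\le\Lambda_\pm(\pi/h)\le C_0$ for some constants $0<c_0\le1/4$ and $C_0\ge3$.

\begin{lemma}\label{lem:wave}
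If $\lambda=\Lambda_\pm(\xi)$, then $|\sqrt{\lambda_j}-\sqrt\lambda|\le C\sqrt\lambda/\xi$ for some $j$.
\end{lemma}

\begin{proof}
Let $V$ be an extremal wave with $E_*(V)=1$. Both difference operators commute with horizontal translation by $h$. Hence $\A(V,z)=\lambda E(V,z)$ for all $z\in\mathbb C^n$. Fix a smooth function $\chi(x)$ equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$. Then $\chi V\in\mathbb C^n$ and $E(\chi V)\ge c$.

Put $(c_e,U,Y)=(1,V,z)$ if $B=E$, and $(c_e,U,Y)=(a_e,V/w,z/w)$ if $B=\A$. Orient parallel edges alike. Then
\[
B(\chi V,z)-B(V,\chi z)=\sum_{e=pq}c_e(\chi_p-\chi_q)U_q(\bar Y_p-\bar Y_q)-\sum_eF_eH_e,
\]
where $F_e=c_e(U_p-U_q)$ and $H_e=(\chi_p-\chi_q)\bar Y_q$. The first sum is at most $Ch\|V\|_*B(z)^{1/2}$ in modulus.

For the second sum, let a prime denote horizontal translation by $h$. Since $F_{e'}=e^{\mathrm i\xi h}F_e$,
\[
(e^{-\mathrm i\xi h}-1)\sum_eF_eH_e=\sum_eF_e(H_{e'}-H_e).
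\]
We have $|H_{e'}-H_e|\le Ch|Y_{q'}-Y_q|+Ch^2|Y_q|$, and $h\|Y\|\le CE(Y)^{1/2}$ by (\ref{eq:mu}). So the right side is at most $ChB_*(V)^{1/2}B(z)^{1/2}$ in modulus. Using $|e^{-\mathrm i\xi h}-1|\ge c\xi h$ and (\ref{eq:hor}), we obtain
\[
|B(\chi V,z)-B(V,\chi z)|\le C\xi^{-1}B_*(V)^{1/2}B(z)^{1/2}.
\]
Consequently
\[
|\A(\chi V,z)-\lambda E(\chi V,z)|\le C\xi^{-1}\sqrt\lambda\,\big(\A(z)+\lambda E(z)\big)^{1/2}.
\]

Let $\beta_j$ be the coordinates of $\chi V$ in an $E$-orthonormal eigenbasis. Choose $z$ with coordinates $\beta_j(\lambda_j-\lambda)/(\lambda_j+\lambda)$. This gives
\[
\sum_j|\beta_j|^2(\sqrt{\lambda_j}-\sqrt\lambda)^2\le\sum_j|\beta_j|^2\frac{(\lambda_j-\lambda)^2}{\lambda_j+\lambda}\le\frac{C\lambda}{\xi^2}.
\]
The claim follows because $\sum|\beta_j|^2\ge c$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $a=a^J$ or $a=a^\omega$. There is $C_1$ such that for every $\lambda\in[C_1M^{-2},c_0]$,
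\begin{equation}\label{eq:net}
\min_j|\sqrt{\lambda_j}-\sqrt\lambda|\le C_1/M .
\end{equation}
For $a=a^J$ this also holds for $\lambda\in[C_0,M^{2/3}]$. In both cases $\lambda_n\le CM^{-2}$, $\lambda_1\ge cM^2$, and at least $cM^2$ eigenvalues lie outside $[1/2,2]$.
\end{lemma}

\begin{proof}
First let $a=a^J$, so that $M^2=1/h$. The wave $V=e^{\mathrm i\xi x}(1-\xi|t-1|)_+$ satisfies $E_*(V)+\A_*(wV)\le C\xi$. On the row $t=1$ we have $\rho_p\ge c$. Applying (\ref{eq:rho}) to $V$ and to $wV$ gives
\begin{equation}\label{eq:jump}
1+\Lambda_+(\xi)\ge\frac c{h\xi},\qquad 1+\frac1{\Lambda_-(\xi)}\ge\frac c{h\xi}.
\end{equation}

By continuity between $\xi=1$ and $\xi=\pi/h$, each $\lambda\in[C_1h,c_0]$ equals some $\Lambda_-(\xi)$, provided $C_1$ is large. Then (\ref{eq:jump}) gives $\lambda\le Ch\xi$, and Lemma \ref{lem:wave} gives (\ref{eq:net}). The same lemma puts an eigenvalue within $C\lambda/\xi\le Ch$ of $\lambda$. This proves the claims about $\lambda_n$ and the number of outliers.

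Likewise, each $\lambda\in[C_0,h^{-1/3}]$ equals some $\Lambda_+(\xi)$. Now $\sqrt\lambda/\xi\le Ch\lambda^{3/2}\le C\sqrt h$, which gives (\ref{eq:net}) again. Applying Lemma \ref{lem:wave} to $\Lambda_+(\xi)$, with $\xi$ a large constant, gives $\lambda_1\ge c/h$.

Next let $a=a^0$. The wave equal to $we^{\mathrm i\xi x}\sin(\pi t/2)$ in the strip has $\A_*(V)\le C\xi^2h^2\|V\|_*^2$. So (\ref{eq:coer}) gives $1+1/\Lambda_-(\xi)\ge cM^2/\xi^2$. As before, each $\lambda\in[C_1M^{-2},c_0]$ equals some $\Lambda_-(\xi)$, and then $\sqrt\lambda/\xi\le C/M$. This proves (\ref{eq:net}) for $a^0$.

Finally let $a=a^\omega$, and mark the quantities belonging to $a^0$ by a superscript $0$. We have $r_{e,p}=r_{e,p}^0+O(h)$. Hence, by (\ref{eq:coer}),
\[
|\A(v)^{1/2}-\A^0(v)^{1/2}|\le Ch\|v\|\le CM^{-1}\big(E(v)^{1/2}+\A^0(v)^{1/2}\big).
\]
The min-max principle gives $|\lambda_j^{1/2}-(\lambda_j^0)^{1/2}|\le C(1+(\lambda_j^0)^{1/2})/M$. So (\ref{eq:net}) holds with a larger $C_1$, and $\lambda_n\le CM^{-2}$. Also, (\ref{eq:coer}) and (\ref{eq:mu}) give $1+\lambda_j\ge ch^{2\alpha}/\mu_j\ge cM^2/j$, which proves the remaining claims.
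\end{proof}

\subsection{Large eigenvalues in the H\"older case}
For $a^\omega$ we replace the second range in Lemma \ref{lem:net} by a counting formula and a multiplicity bound. The first rests on the classical ground state substitution, applied with a power of $w$ that depends on the spectral parameter.

\begin{lemma}\label{lem:weyl}
Let $a=a^\omega$. There are $\sigma=\sigma(\alpha)>0$ and $\mathfrak m\asymp M^2$ such that, uniformly for $3\le\lambda\le M^{2/3}$,
\[
\#\{j:\lambda_j>\lambda\}=\mathfrak m\,\frac{\lambda}{(\lambda-1)^2}\,\big(1+O(h^\sigma)\big).
\]
\end{lemma}

\begin{proof}
For a positive function $\phi$ on the nodes and $v\in\mathbb R^n$, let
\[
F_\phi(v)=\sum_{e=pq}\phi_p\phi_q\Big(\frac{v_p}{\phi_p}-\frac{v_q}{\phi_q}\Big)^2=E(v)+\sum_pv_p^2\sum_{q\sim p}\Big(\frac{\phi_q}{\phi_p}-1\Big).
\]
Since $\A=(1+O(h^\alpha))F_w$, it suffices to prove the formula for $F_w$ in place of $\A$, on the range $2\le\lambda\le2M^{2/3}$. Put $\tau=1/(\lambda-1)\in(0,1]$ and $\phi=w^{-\tau}$. Since $\tau\lambda=1+\tau$, we have the identity
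\[
\tau(F_w-\lambda E)=G-F_\phi,
\]
where
\begin{align*}
G(v)&=\sum_pv_p^2\sum_{q\sim p}\Big[e^{-\tau(g_q-g_p)}-1+\tau(e^{g_q-g_p}-1)\Big]\\
&=\tau(1+\tau)(1+O(h^\alpha))\sum_p\rho_pv_p^2 .
\end{align*}
The required count is thus the largest dimension of a subspace on which $G-F_\phi$ is positive definite.

Let $\tilde g$ be the mollification of $\frac12\log a$ at scale $\ell=M^{-1/3}$. Then $|g_p-\tilde g_p|\le C\ell^\alpha$, and $|\tilde g_p-\tilde g_q|\le Ch/\ell$ for $p\sim q$. In the variable $\zeta=e^{\tau(g-\tilde g)}v$ we have $v/\phi=e^{\tau\tilde g}\zeta$, and so
\begin{align*}
F_\phi(v)^{1/2}&=(1+O(\ell^\alpha))E(\zeta)^{1/2}+O(h/\ell)\|\zeta\|,\\
G(v)&=\tau(1+\tau)(1+O(\ell^\alpha))\sum_p\rho_p\zeta_p^2 .
\end{align*}

Apply Lemma \ref{lem:avg} with $R\asymp h^{-\alpha/2}$, and set $T^2=\tau(1+\tau)\bar\rho=\bar\rho\lambda/(\lambda-1)^2$. Then $chM^{2/3}\le T\le Ch^\alpha$. In particular $h/\ell\le CM^{-1/3}T$ and $RT\le Ch^{\alpha/2}$. Write $z=E(\zeta)^{1/2}/(T\|\zeta\|)$. For some $\sigma=\sigma(\alpha)>0$ we obtain
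\[
\frac{F_\phi(v)^{1/2}}{T\|\zeta\|}=z+O(h^\sigma)(1+z),\qquad
\frac{G(v)^{1/2}}{T\|\zeta\|}=1+O(h^\sigma)(1+z).
\]
So $G>F_\phi$ when $z\le1-Ch^\sigma$, and $G<F_\phi$ when $z\ge1+Ch^\sigma$. The count therefore lies between the two numbers $\#\{\mu_j\le T^2(1\pm Ch^\sigma)^2\}$. Now use (\ref{eq:mu}), with $\mathfrak m=c_\Omega\bar\rho h^{-2}$ and a smaller $\sigma$ if necessary.
\end{proof}

The next proof adapts the approach of Combes, Germinet and Klein \cite{CGK} to Minami's estimate \cite{Mi}; see \cite{HK} for perturbations of higher rank. The eigenvalues need not be monotone in the individual variables $\omega_K$. We use instead the fact that raising the coefficient to a power moves all the large eigenvalues upward.

\begin{lemma}\label{lem:sep}
For almost every $\omega$ there is $h_0(\omega)>0$ with the following property. If $a=a^\omega$ and $h\le h_0$, no subinterval of $[3,h^{-1}]$ of length at most $h^{18}$ contains more than six eigenvalues, counted with multiplicity.
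\end{lemma}

\begin{proof}
Fix $h$, and condition on all variables except the $O(h^{-2})$ variables $\omega_K$ with $K\in\mathcal T_h$ and $K\subset\overline\Omega$. Each $a_K$ is then an affine function of $\omega_K$ alone, with slope at least $ch^2$. The ordered eigenvalues are Lipschitz functions of these variables. Write $\partial_K=\partial/\partial\omega_K$.

\emph{Step 1: a lower bound on the gradient.} Replace each $a_K$ by $a_K^{1+s}$, and let a dot denote $d/ds$ at $s=0$. If $\bar a$ is a mean of neighboring values $a_K$, the derivative of $\log\bar a$ is $\log\bar a$ plus the mean of $(a_K/\bar a)\log(a_K/\bar a)$. The last mean is $O(h^{2\alpha})$. Hence $\dot r_{e,p}=r_{e,p}-1+O(h^{2\alpha})$.

If $E(v)=1$ and $\A(v)=\lambda\ge3$, the Cauchy--Schwarz inequality and (\ref{eq:coer}) give
\[
\tfrac12\dot\A(v)\ge\lambda-\sqrt\lambda\,(1+Ch^{2\alpha}\|v\|)\ge\lambda-\sqrt\lambda-Ch^\alpha\lambda\ge1 .
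\]
The form $E$ does not vary. Where $\lambda_j$ is differentiable, $\dot\lambda_j$ therefore equals $\dot\A(v)$ for some normalized eigenvector $v$. Since $|\dot a_K|\le C$, we conclude that
\begin{equation}\label{eq:trans}
\sum_K|\partial_K\lambda_j|\ge ch^2\quad\mbox{almost everywhere on }\{\lambda_j\ge3\}.
\end{equation}

\emph{Step 2: one eigenvalue in an interval.} Fix all variables except $\omega_K$. Only the $w_p$ at the three vertices of $K$ vary, and their squares are affine in $\omega_K$. Multiply $\det(A-\lambda P)$ over the eight choices of signs of these three numbers. The product is even in each of them, so it is a polynomial in $\omega_K$, of degree at most $8n$. It is nonzero at $\omega_K=0$ for all but finitely many $\lambda$. For such $\lambda$, the equation $\lambda_j=\lambda$ has at most $8n$ solutions $\omega_K$.

Let $I\subset[3,\infty)$ be a closed interval, and let $N_I$ be the number of eigenvalues in it. Set $Y_K=\sum_j1_I(\lambda_j)|\partial_K\lambda_j|$. The area formula and (\ref{eq:trans}) give
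\begin{equation}\label{eq:area}
\int_0^1Y_K\,d\omega_K\le8n^2|I|,\qquad N_I\le Ch^{-2}\sum_KY_K\quad\mbox{a.e.}
\end{equation}
Therefore $\mathbb P(N_I\ge1)\le Ch^{-8}|I|$.

\emph{Step 3: seven eigenvalues in an interval.} On vectors that vanish at the vertices of $K$, the form $\A$ does not depend on $\omega_K$. By interlacing, changing $\omega_K$ changes $N_I$ by at most six. So $N_I\ge7$ implies the event $\mathcal E_K$ that $N_I\ge1$ for every value of $\omega_K$. This event does not depend on $\omega_K$, and its probability is at most $Ch^{-8}|I|$. By (\ref{eq:area}),
\[
\mathbb P(N_I\ge7)\le Ch^{-2}\sum_K\mathbb E(Y_K1_{\mathcal E_K})\le Ch^{-16}|I|^2 .
\]
Every interval in the statement lies in one of $O(h^{-19})$ fixed intervals of length $2h^{18}$. The probability of failure for a given $h$ is thus $O(h)$. This is summable over $h=2^{-m}$, and the Borel--Cantelli lemma completes the proof.
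\end{proof}

\section{Complexity of the PCG method}\label{sec:it}
We work in exact arithmetic with zero initial guess.

\begin{definition}
For $0<\varepsilon<1$, let $k_n(\varepsilon)$ be the least $k$ such that, for every $\mathbf b$, the $k$th PCG iterate satisfies $\|\mathbf u-\mathbf u_k\|_A\le\varepsilon\|\mathbf u\|_A$.
\end{definition}

By Greenbaum's theorem \cite{G79}, the largest relative energy error at step $k$, over all right-hand sides, equals
\begin{equation}\label{eq:minmax}
\epsilon_k=\min_{\deg\Pi\le k,\ \Pi(0)=1}\ \max_j|\Pi(\lambda_j)| .
\end{equation}

\subsection{Interpolation at eigenvalues}
We bound $\epsilon_k$ from below by recovering $\Pi(0)$ from the values of $\Pi$ at selected eigenvalues. The recovery is stable if the nodes grow slightly faster than the squares of the integers.

\begin{lemma}\label{lem:lag}
Let $0<\gamma\le1/6$ and $B\ge1$, and let $i_0$ be large enough in terms of $\gamma$. Let $X_i>0$ for $i_0<i\le i_1$. Suppose that, for some nondecreasing sequence $q_i$,
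\begin{equation}\label{eq:nodes}
\big|\log(X_i/i^2)-q_i+i^{-\gamma}\big|\le i^{-3\gamma},\qquad |\log(X_i/X_j)|\ge i^{-B}\quad(j<i).
\end{equation}
Then the Lagrange weights at zero, $L_i=\prod_{j\ne i}(1-X_i/X_j)^{-1}$, satisfy
\[
|L_i|\le C\exp(-c\,i^{1-\gamma}),
\]
where $c$ and $C$ depend only on $\gamma$, $B$ and $i_0$.
\end{lemma}

\begin{proof}
Put $\theta_i=\log(X_i/i^2)$. Call a pair $j<i$ \emph{far} if $j^{-\gamma}-i^{-\gamma}\ge4j^{-3\gamma}$, and \emph{near} otherwise.

A near pair satisfies $i\le j(1+Cj^{-2\gamma})\le\sqrt2\,j$. So each index $i$ has at most $Ci^{1-2\gamma}$ near partners $j$, counting both sides. For each of them, (\ref{eq:nodes}) gives
\[
|1-X_i/X_j|\ge c\,i^{-B}\ge c\,i^{-B}|1-i^2/j^2| .
\]

A far pair $j<i$ satisfies $\theta_i-\theta_j\ge\frac12(j^{-\gamma}-i^{-\gamma})>0$. Hence $|1-X_i/X_j|\ge|1-i^2/j^2|$ for every far partner $j$ of $i$, on either side. If $j\le i/2$, the pair is far, and this inequality improves by the factor $e^{\theta_i-\theta_j}\ge\exp(c\,i^{-\gamma})$.

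Euler's product for the sine gives $\prod_{j\ge1,\,j\ne i}|1-i^2/j^2|=1/2$. The factors with $j>i_1$ are below $1$, and those with $j\le i_0$ are below $i^2$. The product over $i_0<j\le i_1$, $j\ne i$, is therefore at least $\frac12i^{-2i_0}$. Altogether,
\[
-\log|L_i|\ge c\,i^{1-\gamma}-Ci^{1-2\gamma}\log i-C,
\]
which proves the claim.
\end{proof}

\begin{lemma}\label{lem:select}
Let $a=a^J$, or let $a=a^\omega$ with $\omega$ as in Lemma \ref{lem:sep}. There are $\gamma,B,i_0$ as in Lemma \ref{lem:lag}, and $\kappa>0$, all independent of $h$, with the following property. For all small $h$ there are eigenvalues $X_i\le Ci^2M^{-2}$, $i_0<i\le i_1=\lfloor\kappa M^{4/3}\rfloor$, that satisfy (\ref{eq:nodes}).
\end{lemma}

\begin{proof}
Take $\gamma=1/6$ for $a^J$ and $\gamma=\min(1/6,\sigma/12)$ for $a^\omega$, and put $\delta=3\gamma$. Define the targets
\[
\hat X_i=Q_i\,i^2M^{-2}\exp(-i^{-\gamma}),\qquad
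Q_i=\begin{cases}Q',&i\le c_1M,\\ Q'',&i>c_1M.\end{cases}
\]
Choose $Q'\ge e(2C_1+1)^2$. Define $c_1$ and $Q''$ by $Q'c_1^2=c_0$ and $Q''c_1^2=2eC_0$, and require $Q''\kappa^2\le1/2$. The first group of targets then lies in $[C_1M^{-2},c_0]$, and the second in $[2C_0,\frac12M^{2/3}]$. Consecutive numbers $M\hat X_i^{1/2}$ differ by at least $2C_1+1$. We take $q_i=\log(Q_iM^{-2})$.

Whenever (\ref{eq:net}) applies to $\hat X_i$, let $X_i$ be the eigenvalue it provides. The resulting numbers $MX_i^{1/2}$ are of order $i$ and at least $1$ apart, and $|\log(X_i/\hat X_i)|\le C/i$. So (\ref{eq:nodes}) holds among them for any $B\ge2$, if $i_0$ is large. This settles $a^J$, and the first group for $a^\omega$.

We choose the second group for $a^\omega$ in order of increasing $i$. The window
\[
W_i=\{\lambda:|\log(\lambda/\hat X_i)|\le i^{-\delta}\}
\]
lies in $[3,M^{2/3}]$. Since $i\le h^{-2}$, we have $i^{-\delta}\ge h^{\sigma/2}$. By Lemma \ref{lem:weyl}, the number of eigenvalues in $W_i$ is at least
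\[
c\,M^2i^{-\delta}/\hat X_i\ge c\,M^4i^{-2-\delta}\ge c\,\kappa^{-3}i^{1-\delta}.
\]

An earlier node $X_j$ excludes those $\lambda\in W_i$ with $|\log(\lambda/X_j)|<i^{-B}$. It can exclude something only if $2\log(i/j)\le\log(\hat X_i/\hat X_j)\le3j^{-\delta}$, which holds for at most $Ci^{1-\delta}$ indices $j$. Each excluded interval has length at most $2M^{2/3}(c_1M)^{-B}$. This is below $h^{18}$ if $B=B(\alpha)$ is large, so the interval contains at most six eigenvalues.

The constants in these two counts do not depend on $\kappa$. For small $\kappa$, some eigenvalue in $W_i$ is therefore not excluded, and we take it as $X_i$.
\end{proof}

\subsection{Iteration counts}
To show that slow convergence does not need a specially chosen right-hand side, we also consider random sources. Let $\phi_l$ be orthonormal Dirichlet eigenfunctions of $-\Delta$ on $\Omega$, and let $Y_l$ be independent standard Gaussian variables. For any fixed $s>1$, set
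\begin{equation}\label{eq:f}
f=\sum_{l\ge1}Y_l\,\nu_l^{-s/2}\phi_l .
\end{equation}
Almost surely $f\in L^2(\Omega)$, and larger values of $s$ give smoother sources.

\begin{theorem}\label{thm:main}
Under {\rm(H)} or {\rm(J)},
\[
k_n(\varepsilon)\le CM^{4/3}\log(2/\varepsilon).
\]
Conversely, fix $\eta>0$. Let either $a=a^J$ and $M=h^{-1/2}$, or $a=a^\omega$ and $M=h^{\alpha-1}$, with $0<\alpha<1$ and $\omega$ outside a null set. The following hold for all sufficiently small $h=2^{-m}$.
\begin{enumerate}
\item[{\rm(i)}] We have $\lambda_1/\lambda_n\asymp M^4$, and the number of eigenvalues outside $[1/2,2]$ is $\asymp M^2$.
\item[{\rm(ii)}] For each fixed $\varepsilon\in(0,1)$, with constants depending on $\varepsilon$,
\[
k_n(\varepsilon)\asymp M^{4/3}=\begin{cases}h^{-2/3},&a=a^J,\\ h^{-4(1-\alpha)/3},&a=a^\omega.\end{cases}
\]
\item[{\rm(iii)}] Let $f$ be given by (\ref{eq:f}), and let $0<\theta<1$. There is $\varepsilon_0>0$, independent of $h$, such that for each $h$ the following has probability at least $1-\theta$. Every $\mathbf y\in\mathrm{span}\{(P^{-1}A)^jP^{-1}\mathbf b:0\le j<cM^{4/3}\}$ satisfies
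\[
\|\mathbf u-\mathbf y\|_A\ge\varepsilon_0\|\mathbf u\|_A\quad\mbox{and}\quad\|\mathbf b-A\mathbf y\|\ge\varepsilon_0\|\mathbf b\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bound we remove the large outliers, as in \cite{AL}. Let $j=\lceil M^{4/3}\rceil$. We may assume $j\le n$, since PCG terminates in $n$ steps. In (\ref{eq:minmax}), use the product of $\prod_{i<j}(1-\lambda/\lambda_i)$ and a normalized Chebyshev polynomial for $[\lambda_n,\lambda_j]$. The first factor is bounded by $1$ on this interval. Theorem \ref{thm:eig} gives $\lambda_j/\lambda_n\le CM^{8/3}$, so total degree $CM^{4/3}\log(2/\varepsilon)$ suffices.

Claim (i) follows from Theorem \ref{thm:eig} and Lemma \ref{lem:net}.

For (ii), take the nodes of Lemma \ref{lem:select}. If $\deg\Pi<i_1-i_0$ and $\Pi(0)=1$, then
\begin{equation}\label{eq:interp}
1=\sum_iL_i\Pi(X_i).
\end{equation}
By Lemma \ref{lem:lag}, $\sum|L_i|\le C_2$ for a constant $C_2$. Hence $\epsilon_k\ge1/C_2$ for $k<i_1-i_0$. Choose an integer $d\ge1$ with $\varepsilon^d<1/C_2$. Since $\epsilon_{dk}\le\epsilon_k^d$, we get $d\,k_n(\varepsilon)\ge i_1-i_0\ge cM^{4/3}$.

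For (iii), let $u^{(i)}$ be a real eigenvector of $P^{-1}A$ for $X_i$, with $\|u^{(i)}\|_A=1$. Then $E(u^{(i)})\asymp1$. We first show that
\begin{equation}\label{eq:mass}
\|u^{(i)}_h\|_{L^2}\asymp h\|u^{(i)}\|\ge c\,i^{-C}.
\end{equation}
Write $u=u^{(i)}$. If $X_i>1/2$, then $i\ge cM$, and (\ref{eq:mass}) follows from $\|u\|\ge c$. If $X_i\le1/2$, then (\ref{eq:Z}) applied to $wu$ gives $Z(u)\ge c/X_i\ge cM^2i^{-2}$. It remains to check that $Z(u)\le CM^2h\|u\|$. For $a^\omega$ this follows from $Z(u)\le CM^2h^2\|u\|^2$ and $h\|u\|\le C$. For $a^J$ only the row $t=1$ contributes to $Z$, and telescoping along the oblique mesh lines gives $Z(u)\le C\|u\|E(u)^{1/2}$. This proves (\ref{eq:mass}).

The number $\mathbf b^Tu^{(i)}$ is a centered Gaussian variable. By Jensen's inequality and (\ref{eq:mass}), its variance is
\[
\sum_l\nu_l^{-s}(u_h,\phi_l)^2\ge\|u_h\|_{L^2}^{2+2s}\,\|\nabla u_h\|_{L^2}^{-2s}\ge c\,i^{-2C_3},
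\]
where $C_3$ does not depend on $h$ or $i$. By a union bound, with probability at least $1-\theta$ we have $\|f\|_{L^2}\le C_\theta$ and $|\mathbf b^Tu^{(i)}|\ge c\,\theta\,i^{-C_3-2}$ for all $i$.

If the constant $c$ in (iii) is small, then $\mathbf u-\mathbf y=\Pi(P^{-1}A)\mathbf u$ for a polynomial to which (\ref{eq:interp}) applies. Taking the $A$-inner product with $u^{(i)}$ gives $|\Pi(X_i)|\,|\mathbf b^Tu^{(i)}|\le\|\mathbf u-\mathbf y\|_A$. On the event above, therefore,
\[
1\le C\theta^{-1}\|\mathbf u-\mathbf y\|_A\sum_ii^{C_3+2}e^{-ci^{1-\gamma}}\le C\theta^{-1}\|\mathbf u-\mathbf y\|_A .
\]
Both claims now follow from $\|\mathbf u\|_A\le C\|f\|_{L^2}$, $\|\mathbf b\|\le Ch\|f\|_{L^2}$ and $\|\mathbf b-A\mathbf y\|\ge ch\|\mathbf u-\mathbf y\|_A$.
\end{proof}

Claim (iii) concerns the whole Krylov space, so it applies to GMRES with left or right preconditioning as well as to PCG. By Fatou's lemma, almost every fixed source (\ref{eq:f}) has a tolerance at which this lower bound holds on infinitely many meshes.

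For comparison, the unscaled preconditioner $A_n(1)$ gives condition number at most $\sup a/\inf a$, which is close to $1$ when $\eta$ is small. Conjugate gradients without any preconditioner need $O(h^{-1})$ steps at fixed tolerance. For $a^\omega$ with $\alpha<1/4$, this is asymptotically fewer than the worst-case count with $P_n(a)$.

\section{Perspectives and open questions}\label{sec:end}
On the model mesh, Lipschitz continuity is the exact threshold in the H\"older scale for spectral equivalence, strong clustering and optimality. The examples have no convection, so they also rule out an extension of the convection-diffusion results of \cite{RST} to $C^{0,\alpha}$ with $\alpha<1$.

We have not proved upper bounds with a convective term, or determined the sharp dependence on $\varepsilon$. The lower bounds concern the coefficients constructed here. It would be interesting to know whether every coefficient in class (J) with a nonzero jump inside $\Omega$ needs order $h^{-2/3}$ steps, and whether the random factor in $a^\omega$ can be dropped.

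\begin{thebibliography}{99}
\bibitem{AL} O. Axelsson and G. Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp.~499--523.
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein, \emph{Generalized eigenvalue-counting estimates for the Anderson model}, J. Stat. Phys., 135 (2009), pp.~201--216.
\bibitem{CG} P. Concus and G. H. Golub, \emph{Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations}, SIAM J. Numer. Anal., 10 (1973), pp.~1103--1120.
\bibitem{CH} R. Courant and D. Hilbert, \emph{Methods of Mathematical Physics, Vol.~I}, Interscience, New York, 1953.
\bibitem{G79} A. Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979), pp.~181--193.
\bibitem{G92} A. Greenbaum, \emph{Diagonal scalings of the Laplacian as preconditioners for other elliptic differential operators}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~826--846.
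\bibitem{HK} P. D. Hislop and M. Krishna, \emph{Eigenvalue statistics for random Schr\"odinger operators with non rank one perturbations}, Comm. Math. Phys., 340 (2015), pp.~125--143.
\bibitem{L} M. Ladeck\'y, I. Pultarov\'a, F. Bignonnet, I. J\"odicke, J. Zeman, and L. Pastewka, \emph{Jacobi-accelerated FFT-based solver for smooth high-contrast data}, arXiv:2508.02613.
\bibitem{Mi} N. Minami, \emph{Local fluctuation of the spectrum of a multidimensional Anderson tight binding model}, Comm. Math. Phys., 177 (1996), pp.~709--725.
\bibitem{RST} A. Russo, S. Serra Capizzano, and C. Tablino Possio, \emph{Optimal preconditioners for Finite Element approximations of convection-diffusion equations on structured meshes}, arXiv:1209.2259.
\bibitem{RT} A. Russo and C. Tablino Possio, \emph{Preconditioned HSS method for Finite Element approximations of convection-diffusion equations}, arXiv:0807.3490.
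\bibitem{S} S. Serra, \emph{The rate of convergence of Toeplitz based PCG methods for second order nonlinear boundary value problems}, Numer. Math., 81 (1999), pp.~461--495.
\bibitem{ST} S. Serra Capizzano and C. Tablino Possio, \emph{Finite element matrix sequences: the case of rectangular domains}, Numer. Algorithms, 28 (2001), pp.~309--327.
\end{thebibliography}
\end{document}
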